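# Spatial Scan Statistics: How Many Linear Functions Does It Take to Detect a Cluster?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast algorithms for the Kulldorff scan statistic often replace it with a few linear discrepancy functions. The **Approx-Extents** heuristic finds the best rectangle for each function and then scores those rectangles with the true statistic. Such methods have been judged by their approximation error. We ask how many linear functions are needed to keep the *statistical power* of the exact scan.

We answer this for $n$ well-spread sites with comparable baselines, $\Omega(n)$ cases, and one unknown rectangular cluster holding at most half of the baseline. The answer is
$$\left(\frac{7\zeta(3)}{2\pi^2}+o(1)\right)\ln n\approx 0.426\ln n .$$
First, we give an explicit list of this many functions. At a threshold within $o(\sqrt{\ln n})$ of the null critical value, they reach the same verdict as the exact scan with probability tending to one. Second, we show that the constant is optimal already for equal baselines. This holds for every adaptive, randomized test that sees the cases only by maximizing linear functions that increase with the case count. Third, for equal baselines we determine the limiting trade-off between the number of functions, the strength of the cluster, and worst-case power.

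**Keywords:** Spatial Scan Statistics, Linear Discrepancy, Statistical Power, Query Complexity

## 1. INTRODUCTION

The spatial scan statistic [10] tests for a disease cluster by maximizing a likelihood ratio over a family of regions. The maximum is compared with the maxima of many simulated data sets. An approximation algorithm is therefore useful to the extent that it rejects the null hypothesis when the exact computation would.

For rectangles, much algorithmic work rests on linearization. A linear discrepancy function can be maximized in $O(n^2)$ time [4], so the main cost is the number of functions used. Agarwal, Phillips and Venkatasubramanian [2] obtain additive error $\epsilon$ from about $1/\epsilon$ functions. Matheny and Phillips [13] reduce this to $O(1/\sqrt\epsilon)$ by choosing them adaptively. With $M$ cases, however, a barely significant cluster has discrepancy about $(\ln n)/M$. At that accuracy both guarantees call for polynomially many functions.

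Agarwal *et al.* [1] observed something much better. Their heuristic **Approx-Extents** uses linear functions only to nominate rectangles, and eight functions gave about 99% of the optimum in their experiments. They did not determine how many functions are needed, and they left the study of power open.

The closest work concerns change points on a line. There it is standard to run several CUSUM charts with different reference values [8], often in geometric progression [6]. The usual analysis of a progression with ratio $1+\sqrt\epsilon$ loses a factor $1-O(\epsilon)$ in the log-likelihood ratio. Making that loss vanish takes a superlogarithmic number of charts. Romano *et al.* [14] rescore the candidates selected by a grid, much as **Approx-Extents** does, and find empirically that little power is lost. We know of no earlier sharp count, or lower bound for adaptive choices, in either setting.

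Our analysis uses two ideas from multiscale testing. One is that noise on regions of mass $a$ reaches a log-likelihood ratio of about $\ln(1/a)$ [5, 7, 15]. The other is to approximate all regions by a sparse family [3, 15]. Walther [15] uses these ideas to give a near-linear time test that does not linearize at all. Our lower bounds concern linearization and do not limit running time in general.

### 1.1 Our Contribution

For $\rho\ge1$ define
$$\kappa(\rho)=\frac14\int_0^1\frac{d\gamma}{\operatorname{artanh}\sqrt{1-\gamma/\rho}},\qquad\text{so that}\qquad \kappa(1)=\frac{7\zeta(3)}{2\pi^2}.$$
The *strength* of a cluster is its log-likelihood ratio at the expected counts. For the regular instances and queries defined in Section 2, we prove the following.

- A fixed list of $(\kappa(1)+o(1))\ln n$ linear functions reproduces the verdict of the exact scan at the threshold $\ln n+(\ln n)^{2/5}$. The probability of disagreement tends to zero uniformly over the cluster and its relative risk (Theorem 4.1).
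- Suppose the baselines are equal and $\rho>1$. Among level-$\alpha$ tests using $\beta\ln n$ linear functions, the best worst-case power against clusters of strength at least $\rho\ln n$ tends to
$$\alpha+(1-\alpha)\min\{1,\beta/\kappa(\rho)\}.$$
Adaptivity does not improve this limit (Theorem 5.2).
- For equal baselines, the directions proposed in [1] have trivial worst-case power at strength $\rho\ln n$, even if $M^{1/2}n^{-\epsilon}$ of them are used (Corollary 5.1).

The results are asymptotic and their error terms decay slowly. We make no claim about particular values of $n$.

## 2. PRELIMINARIES

Let $P$ be a set of $n$ sites in $[0,1]^2$, no two sharing a coordinate, and put $L=\ln n$. The sites carry a baseline $b$ of total mass one and $M$ cases. For a set $A$, let $b_A$ be its baseline mass and $m_A$ its fraction of the cases. A *range* is a nonempty subset of $P$ cut out by an axis-parallel rectangle. Write
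$$\mathrm{KL}(m,p)=m\ln\frac mp+(1-m)\ln\frac{1-m}{1-p}.$$
The Kulldorff score is $\Lambda(R)=M\,\mathrm{KL}(m_R,b_R)$ if $m_R>b_R$, and zero otherwise. The exact scan computes its maximum $\Lambda_{\max}$ over all ranges.

**Regular instances.** Fix a constant $c$. We assume throughout that $M\ge n/c$, that $1/(cn)\le b(p)\le c/n$ at every site, and that every rectangle $I\subseteq[0,1]^2$ satisfies
$$\operatorname{area}(I)/c-cL/n\le b_I\le c\operatorname{area}(I)+cL/n.\tag{2.1}$$
For example, take sites sampled from a density bounded above and away from zero, with any baselines of bounded ratio. Chernoff bounds on a grid of mesh $1/n$ give (2.1) with probability tending to one.

**Clusters.** A cluster is a range $S$ with $b_S\le1/2$, together with a relative risk $q\ge1$. The cases are independent. Each falls at $p$ with probability proportional to $q\,b(p)$ inside $S$ and to $b(p)$ outside. The null hypothesis is $q=1$, and the strength is $M\,\mathrm{KL}(\mathbb E m_S,b_S)$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over instances and clusters.

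**Queries.** A query is a linear function of $(m_R,b_R)$ with a positive coefficient on $m_R$. The answer is a maximizing range $R$, with ties broken by a fixed order, together with $m_R$. A test knows $P$, $b$ and $M$, and learns about the cases only through queries. It may be adaptive and randomized. It has level $\alpha$ if it rejects with probability at most $\alpha$ under the null hypothesis.

PROBLEM 2.1 (POWER OF LINEARIZATION). *How many queries does a test need in order to detect every cluster that the exact scan detects?*

**The constant.** The function $\kappa$ is continuous and decreasing on $[1,\infty)$. Substituting $1-\gamma=\tanh^2y$ and integrating by parts gives $4\kappa(1)=\int_0^\infty y^{-2}\tanh^2y\,dy$. The integrand has residue $2/(i\pi^3(k+\frac12)^3)$ at $i\pi(k+\frac12)$. Hence the integral is $2\pi^{-2}\sum_{k\ge0}(k+\frac12)^{-3}=14\zeta(3)/\pi^2$.

**Basic estimates.** For $A\subseteq P$ put
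$$\mu(A)=Mb_A,\quad \sigma^2(A)=Mb_A(1-b_A),\quad X(A)=M(m_A-b_A),\quad Z(A)=X(A)-\mathbb EX(A).$$
Unless $A$ is empty or all of $P$, we have $\sigma(A)=\Omega(1)$. When $X>0$, Taylor's theorem gives
$$\Lambda=X^2\int_0^1\frac{(1-t)\,dt}{Mp_t(1-p_t)},\qquad p_t=b_A+tX/M.\tag{2.2}$$
Consequently
$$\frac{X^2}{2(\sigma^2+X)}\le\Lambda\le\frac{X^2}{\sigma^2},\qquad\text{and}\qquad \Lambda=\frac{X^2}{2\sigma^2}\left(1+O(X/\sigma^2)\right)\ \text{ if }X\le\sigma^2/2.\tag{2.3}$$

Our algorithm uses the linear functions
$$\ell_s(R)=M\big(s\,m_R-(e^s-1)b_R\big),\qquad s>0.$$
Let $\psi(R)=\sup_s\ell_s(R)$ and $h(y)=(1+y)\ln(1+y)-y$. If $X\le0$ then $\psi=0$. If $X>0$, the supremum is attained at $\hat s=\ln(m_R/b_R)$ and equals $\mu h(X/\mu)$. In that case $\Lambda-\psi=(M-\mu)h(-X/(M-\mu))$, and
$$\frac{X^2}{2(\mu+X)}\le\psi\le\frac{X^2}{2\mu},\qquad \psi\le\Lambda\le\psi+\frac{X^2}{M-\mu}.\tag{2.4}$$
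We also use the fact that $h(y)/y^2$ decreases for $y>0$.

Given a cluster, let $\theta=(q-1)/(1+(q-1)b_S)$ and $z=\theta\sigma(S)$. Then
$$\mathbb EX(A)=\theta\big(\mu(A\cap S)-b_S\,\mu(A)\big)=z\,r(A)\,\sigma(A),\tag{2.5}$$
where $r(A)$ is the correlation of the indicators of $A$ and $S$ under $b$. In particular, $\operatorname{Var}X(A)\le\sigma^2(A)+z\sigma(A)$.

**Tail inequalities.** Besides the Chernoff and Bernstein bounds, we need three known results.

- (T1) If $Mp<k<M$ and $y=M\,\mathrm{KL}(k/M,p)\ge1$ for an integer $k$, then $\Pr[\mathrm{Bin}(M,p)\ge k]\ge1-\Phi(\sqrt{2y})=\Omega(e^{-y}/\sqrt y)$, where $\Phi$ is the normal distribution function [16].
- (T2) Multinomial counts satisfy $\Pr[N_i\le k_i\text{ for all }i]\le\prod_i\Pr[N_i\le k_i]$ [11].
- (T3) The empirical distribution function of $k$ independent samples has uniform error exceeding $y/\sqrt k$ with probability at most $2e^{-2y^2}$ on the line [12], and $O(e^{-y^2})$ in the plane [9].

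## 3. THE NOISE AROUND A CLUSTER

This section shows that the exact scan is governed by the score of the cluster and by a noise level of about $L$. We first thin out the ranges.

LEMMA 3.1. *There is a family of rectangles, called containers, with each site in $O(L^2)$ of them, such that every range $R$ with $b_R\le1/2$ lies in an assigned container $U(R)$. Every range $R$ also has a representative range $R'$ with $\mu(R\triangle R')\le L^{-20}\sigma^2(R)$. The ranges assigned to one container have $L^{O(1)}$ representatives, chosen among themselves. The same holds for the ranges of mass above $1/2$.*

PROOF. An interval of length $l$ lies in some $[i2^{-k},(i+2)2^{-k}]$ with $\max(l,1/n)\le2^{-k}<2\max(l,1/n)$. The containers are the products of two such intervals. Applying this to the bounding box of $R$ gives a container of area and mass $O(b_R+L/n)=O(Lb_R)$.

Let $P$ represent itself. Group the other ranges of mass above $1/2$ by the integer $j$ with $2^{-j-1}<1-b_R\le2^{-j}$. There are $O(L)$ groups. Within one group, all complements lie in the union $U$ of the axis-parallel halfplanes of mass at most $2^{-j}$, and $b_U\le2^{2-j}$.

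In both cases, the ranges of a group differ only inside a set $U$ with $\mu(U)=O(L\sigma^2(R))$. Classify them by the four numbers $\lfloor L^{22}b_{U\cap H}/b_U\rfloor$, where $H$ runs over the halfplanes defining the bounding box. Two ranges in one class differ in mass at most $4L^{-22}b_U$. Choose one representative from each class. □

Call a range *far* if $b_R\le1/2$ and $r(R)\le L^{-6}$, and *near* otherwise. The cluster $S$ is near. Let $K=C\ln L$ for a sufficiently large constant $C$.

LEMMA 3.2. *Suppose $z\le L^2$, and fix a family of containers whose masses sum to $\Sigma$. W.h.p. the following hold.*

*(a) Every range has $|X(R)|\le L^3\sigma(R)$.*

*(b) Every far range has $\Lambda(R)\le\ln(1/b_R)+2K$. If its container is in the fixed family, then $\Lambda(R)\le\ln(\Sigma/b_R)+K$.*

*(c) Every near range has $\Lambda(R)\le\Lambda(S)+K$.*

*(d) If $\theta\le1$, every near range has $|Z(R)|\le K\sqrt{\mu(R)}$ and*
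$$|Z(R)-Z(S)|\le K\sqrt{\mu(R\triangle S)}+L^{-6}\sqrt{\mu(S)}.$$

PROOF. There are $n^{O(1)}$ ranges and differences of two ranges. By (2.5) and Bernstein's inequality, w.h.p. each such set $A$ has $|X(A)|,|Z(A)|\le L^3\sigma(A)$. This gives (a).

It also shows that passing from $R$ to $R'$ changes $X$ and $Z$ by at most $2L^{-7}\sigma(R)$. If $R\ne R'$ then $\mu(R\triangle R')=\Omega(1)$, so $\sigma(R)=\Omega(L^{10})$. The expansion in (2.3) now yields
$$|\Lambda(R)-\Lambda(R')|\le1.\tag{3.1}$$

For (b), let $R$ be far and write $\sigma=\sigma(R')$. By (2.5), $\mathbb EX(R')\le2L^{-4}\sigma$. Given $2\le y\le2L$, let $x$ be the value of $X(R')$ at which $\Lambda(R')=y$. By (2.3), $\sigma\le x=O(L\sigma)$. Since $\mathrm{KL}$ is convex in its second argument, the Chernoff exponent for $X(R')\ge x$ is at least
$$y-x\,\mathbb EX(R')/\sigma^2\ge y-1.$$
Take $y=\ln(\Sigma/b_{U(R)})+K-1$ and sum over representatives. The failure probability is at most $L^{O(1)}e^{-K}=o(1)$. Now use (3.1) and $b_{U(R)}\ge b_R$. The bound for all far ranges follows by taking all containers, for which $\Sigma=O(L^2)$.

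Next we count the representatives of near ranges. A near range of mass at most $1/2$ has $b_{R\cap S}\ge\frac12L^{-6}\sqrt{b_Rb_S}$, and hence
$$\tfrac14L^{-12}\le b_R/b_S\le4L^{12},\qquad b_{R\cap S}\ge\tfrac14L^{-12}b_S.\tag{3.2}$$
Since $\sum_Ub_{U\cap S}=O(L^2b_S)$, only $O(L^{14})$ containers are involved. So the near ranges have $L^{O(1)}$ representatives.

For (c), let $A\ne P$ be one of these. Consider the distribution that gives $A$ mass $p$ and is proportional to $b$ on $A$ and on its complement. Let $\mathcal L_A(p)$ be its log-likelihood ratio against the null hypothesis. If $m_A>b_A$, then $\Lambda(A)=\mathcal L_A(p)+M\,\mathrm{KL}(m_A,p)$.

Under (a), one of $L^{O(1)}$ predetermined values of $p$ makes the last term at most 2. If $\sigma(A)\le L^4$, use all values of $m_A$ that (a) allows. Otherwise use $b_A+j\sigma(A)/M$ for integers $0\le j\le L^3$.

The true distribution has log-likelihood ratio $\mathcal L^*=\mathcal L_S(\mathbb Em_S)\le\Lambda(S)$, and $\mathbb E\exp(\mathcal L_A(p)-\mathcal L^*)\le1$. Markov's inequality, a union bound over the pairs $(A,p)$, and (3.1) give (c).

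For (d), every set has variance at most $2\mu(A)$. Bernstein's inequality gives $|Z(A)|=O(\ln L)\sqrt{\mu(A)}$ w.h.p. for the $L^{O(1)}$ sets $R'$, $R'\setminus S$ and $S\setminus R'$. Pass from $R'$ to $R$ as above, and use $\mu(R)\le\mu(S)+\mu(R\triangle S)$. □

Put $\Delta=L^{2/5}$. The next lemma shows that moving a threshold by $O(\Delta)$ has a negligible effect on whether the cluster crosses it.

LEMMA 3.3. *Fix $\rho'>\rho\ge1$. W.h.p. $|\Lambda(S)-\rho L|>2\Delta$. If the strength is at least $\rho'L$, then w.h.p. $\Lambda(S)>\rho L+2\Delta$.*

PROOF. Let $x$ be the value of $X(S)$ at which the score is $\rho L-2\Delta$, and let $k=\mu(S)+x$. By (2.3), $\sigma(S)\sqrt{L/2}\le x=O(\sqrt{kL})$. Thus $k\to\infty$ and $k\le(\frac12+o(1))M$.

The score is convex in $X$ and vanishes at zero. So the counts with score within $2\Delta$ of $\rho L$ lie in an interval starting at $k$ of length $O(x\Delta/L)=o(\sqrt k)$. By Stirling's formula each has probability $O(1/\sqrt k)$, whatever the binomial parameter. This proves the first claim.

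For the second, stochastic monotonicity lets us take the strength to be exactly $\rho'L$. Then $\mathbb EX(S)\ge\sigma(S)\sqrt L$, and Chebyshev's inequality gives $X(S)=(1+o(1))\mathbb EX(S)$ w.h.p. By (2.2), $\Lambda(S)=(\rho'+o(1))L$. □

LEMMA 3.4. *Under the null hypothesis, w.h.p. $\Lambda_{\max}=L+O(\ln L)$.*

PROOF. For the upper bound, apply Lemma 3.2 with any fixed $S$. Its score is at most $K$ w.h.p.

For the lower bound, consider one site and the least count giving it score at least $L-4\ln L$. By (2.3) this count is $O(L)$ times its mean, so the last case adds at most $\ln L+O(1)$ to the score. By (T1) the count is reached with probability $\Omega(L^{5/2}/n)$. By (T2), w.h.p. some site reaches its count. □

## 4. AN ALGORITHM WITH FULL POWER

We start with the intuition, which the proofs below make precise. Suppose $b_S=n^{-\gamma}$ and the strength is $\rho L$. The function $\ell_s$ best suited to the cluster has $s\approx\theta\approx\sqrt{2\rho Ln^\gamma/M}$. If we use $s=(1\pm v)\theta$ instead, then $\ell_s(S)$ falls to about $(1-v^2)\rho L$.

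This loss is harmless as long as $\ell_s$ still *nominates* the cluster, because rescoring restores the full value. The competition is noise at the same scale, which reaches only $\gamma L$. So any $v<\sqrt{1-\gamma/\rho}$ will do, and one function serves an interval of values of $\gamma$ of length $4\operatorname{artanh}(\sqrt{1-\gamma/\rho})/L$. Covering $[0,1]$ with these intervals takes $\kappa(\rho)L$ functions.

### 4.1 Sparse-Extents Algorithm

Algorithm 1 keeps the rescoring step of **Approx-Extents** and changes its directions. We write $s_i,u_i,g_i,v_i$ for the values in round $i$, and $\Lambda_{\rm ext}$ for the output.

**Algorithm 1** Algorithm **Sparse-Extents**, with parameter $\rho\ge1$

```
s = M^(-1/2);  best = 0
loop
  R = a range maximizing ℓ_s
  best = max(best, Λ(R))
  if s ≥ L·sqrt(n/M) then return best
  u = ln(M·s²)
  if u ≤ L − 2L^(3/5) then
    g = max(L^(-1/10), (u + L^(3/5))/(ρL))     {coarse step}
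  else
    g = 1 − L^(-2/3)                           {fine step}
  v = sqrt(1 − g);  s = s·(1 + v)/(1 − v)
```

THEOREM 4.1. *Fix $\rho\ge1$ and let $\tau=\rho L+\Delta$. **Sparse-Extents** makes at most $\kappa(\rho)L+O(L^{14/15})$ queries, which depend only on $n$, $M$ and $\rho$. On a regular instance with any cluster $(S,q)$, w.h.p. the statements*
$$\Lambda_{\rm ext}\ge\tau,\qquad\Lambda_{\max}\ge\tau,\qquad\Lambda(S)\ge\tau$$
*are all true or all false.*

PROOF. A step increases $u$ by $4\operatorname{artanh}v$. In the coarse region this increment is nonincreasing in $u$, so the number of coarse steps is at most
$$1+\int_0^{L-2L^{3/5}}\frac{du}{4\operatorname{artanh}v(u)}\le\kappa(\rho)L+O(L^{9/10}).$$
The fine steps have length at least $4L^{-1/3}$ and cover an interval of length $O(L^{3/5})$. This proves the count. We also record that
$$s_i/s_{i+1}\ge g_i/4\ge L^{-1/10}/4.\tag{4.1}$$

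By Lemma 3.3 we may assume that $\Lambda(S)<\rho L-2\Delta$ or $\Lambda(S)>\tau+\Delta$. If $z\le L^2$ and the former holds, Lemma 3.2(b,c) makes all three statements false. If $z>L^2$, Chebyshev's inequality and (2.4) give $\Lambda(S)\ge\psi(S)=\Omega(L^2)$ w.h.p. Since $\Lambda_{\rm ext}\le\Lambda_{\max}$, it remains to prove $\Lambda_{\rm ext}\ge\tau$ when $\Lambda(S)>\tau+\Delta$.

Write $\mu=\mu(S)$, $\psi=\psi(S)$ and $\hat s=\ln(m_S/b_S)$. Since $\ell_s\le\Lambda$ on every range,
$$\Lambda_{\rm ext}\ge\max_i\ell_{s_i}(S).$$
If $\hat s$ is at least the last value $s$ used, then $\ell_s(S)\ge\mu s^2/2\ge L^2/(2c)$ and we are done. Also, $\psi\le\mu\hat s^2$ when $\hat s\le1$. Therefore
$$\psi\ge1\quad\text{implies}\quad M\hat s^2\ge\min(M,1/b_S).\tag{4.2}$$
In the first two cases below $\psi\ge1$, so we may choose $i$ with $s_i\le\hat s<s_{i+1}$.

*Case 1: $z>L^2$.* The function $s\mapsto\ell_s(S)$ is concave and vanishes at zero. By (4.1), $\ell_{s_i}(S)\ge(s_i/\hat s)\psi=\Omega(L^{19/10})$, which exceeds $\tau$.

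*Case 2: $z\le L^2$ and $\ln(1/b_S)\ge L-L^{3/5}$.* Lemma 3.2(a) and (2.4) give $\psi\ge\Lambda(S)-1$ and $\hat s=O(\ln L)$. By (4.1) and (4.2), step $i$ is fine, so $\hat s-s_i\le2L^{-1/3}\hat s$. Moreover,
$$\psi=\mu e^{\hat s}(\hat s-1+e^{-\hat s})\ge\frac{\mu e^{\hat s}\hat s^2}{2+\hat s}.$$
Expanding about $\hat s$, we obtain
$$\ell_{s_i}(S)\ge\psi-\tfrac12\mu e^{\hat s}(\hat s-s_i)^2\ge\psi\big(1-O(L^{-2/3}\ln L)\big)\ge\tau,$$
because $L^{1/3}\ln L=o(\Delta)$.

*Case 3: $z\le L^2$ and $\ln(1/b_S)<L-L^{3/5}$.* This is the case that needs rescoring. Here $\mu$ exceeds every fixed power of $L$, and $\theta$ is smaller than every fixed power of $1/L$. By Lemma 3.2(d) and (2.3), the assumption $\Lambda(S)>\tau$ implies $z\ge\sqrt{2\rho L}-O(K)$. Put
$$s^*=\theta(1-b_S),\qquad \bar z=s^*\sqrt\mu=z\sqrt{1-b_S}.$$
Then $\mathbb EX(S)=s^*\mu$, and $\ln(M(s^*)^2)=\ln(\bar z^2/b_S)$ lies in $[0,L]$.

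Now choose $i$ with $s_i\le s^*<s_{i+1}$. One of these two values, say $s$, satisfies $|s/s^*-1|\le v_i$. We also have
$$g_i\rho L\ge\ln(1/b_S)+\tfrac12L^{3/5}.\tag{4.3}$$
For a coarse step, this follows from $u_i\ge\ln(1/b_S)-O(\ln L)$. For a fine step, it follows from the assumption of this case.

We first show that $\ell_s$ nominates a near range. Write $\ell_s(R)=s(X(R)-\lambda\mu(R))$, where $\lambda=(1+O(s))s/2$. Then
$$\ell_s(S)\ge\tfrac12g_i\bar z^2-2K\bar z-1\ge g_i\rho L(1-b_S)-O(K\sqrt L).$$
The second inequality holds because the quadratic increases for $\bar z\ge2K/g_i$. It follows that $\ell_s(S)\ge\ln(1/b_S)+L^{3/5}/3$: use (4.3) if $b_S\le1/L$, and $g_i\ge L^{-1/10}$ otherwise.

A far range with $b_R\ge L^{-12}b_S$ has $\ell_s(R)\le\ln(1/b_S)+O(K)$, by Lemma 3.2(b). Any range with $b_R<L^{-12}b_S$ has $\ell_s(R)\le sX(R)\le2\bar zL^{-3}\le1$, by Lemma 3.2(a). So the maximizer $\hat R$ of $\ell_s$ is near.

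Next we show that $\hat R$ almost equals $S$. Let $D=\mu(\hat R\triangle S)/\mu$. By (2.5), per unit of $\mu$-mass, the mean of $X-\lambda\mu$ is $s^*-\lambda$ inside $S$ and at most $-\lambda$ outside. Both $s^*-\lambda$ and $\lambda$ are at least $g_is^*/5$, since $1-v_i\ge g_i/2$. Thus $\ell_s(\hat R)\ge\ell_s(S)$ and Lemma 3.2(d) give
$$g_i\bar zD/5\le K\sqrt D+L^{-6}.$$
As $\bar z\le L^2$, this yields $D=O(K^2/(g_i\bar z)^2)=o(1)$.

Optimality also gives $X(\hat R)\ge X(S)-\lambda\mu D=(1-O(D))X(S)$, while $\sigma^2(\hat R)=(1+O(D))\sigma^2(S)$. By (2.3),
$$\Lambda(\hat R)\ge\Lambda(S)-O(D\bar z^2)-o(1)\ge\Lambda(S)-O(K^2L^{1/5})\ge\tau.\qquad\square$$

For $\rho=1$, Lemma 3.4 shows that both tests have vanishing false alarm probability, and that $\tau$ is within $o(\sqrt L)$ of the exact critical value at any fixed level. The same conclusion carries over to true detections by randomization tests.

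COROLLARY 4.1. *Let $\rho=1$. Calibrate each of $\Lambda_{\max}$ and $\Lambda_{\rm ext}$ by an order statistic of a fixed number of its own null simulations. The probability that the exact test rejects and reports a range with $r(R)>L^{-6}$, while **Sparse-Extents** accepts, is $o(1)$.*

PROOF. By Lemma 3.4, w.h.p. the exact critical value is $L+O(\ln L)$ and the other is below $\tau$. If $z>L^2$, **Sparse-Extents** rejects w.h.p. Otherwise, a near range causing rejection forces $\Lambda(S)\ge L-O(K)$, by Lemma 3.2(c). Lemma 3.3 and Theorem 4.1 then give $\Lambda_{\rm ext}\ge\tau$, except with probability $o(1)$. □

## 5. LOWER BOUNDS

In this section all baselines equal $1/n$. Every query is equivalent to maximizing
$$f_\lambda(R)=X(R)-\lambda\mu(R)$$
for some real $\lambda$. We show that a cluster affects the answers only for $\lambda$ in a narrow window. This will hold for all other $\lambda$ simultaneously, which is what defeats adaptivity.

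Fix $\gamma,\eta\in(0,1)$ and $\rho>\gamma$. Let $S=S_\gamma$ consist of the sites in the smallest square centered at $(\frac12,\frac12)$ that holds at least $n^{1-\gamma}$ sites. Give it strength $\rho L$. Then $b_S=(1+o(1))n^{-\gamma}$ and, by (2.3), $\theta=(1+o(1))\theta_\gamma$. Here $\theta_\gamma$ and the window are
$$\theta_\gamma=\sqrt{2\rho Ln^\gamma/M},\qquad W_\gamma=\{x\theta_\gamma:\ 4x(1-x)\ge(1-\eta)\gamma/\rho\}.$$
By (2.5), every set $A$ satisfies
$$|\mathbb EX(A)|=O\big(\sqrt{L\mu(S)}\big).\tag{5.1}$$
Let $Q$ be the concentric square of side $w=n^{-\gamma/4}$. It has mass $\Theta(n^{-\gamma/2})$ and contains $S$. A range *cuts* $Q$ if it contains some, but not all, of the sites in $Q$.

LEMMA 5.1. *The null and cluster distributions can be coupled so that w.h.p. every range that does not cut $Q$ has the same count under both.*

PROOF. The KL divergence between the two laws of the count in $Q$ is at most $(\mathbb EX(Q))^2/\sigma^2(Q)=o(1)$. By Pinsker's inequality these counts can be made equal w.h.p. Given that count, the counts outside $Q$ have the same law under both hypotheses. □

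Events determined outside $Q$ may therefore be analyzed under the null hypothesis. The next lemma finds competitors there at every small scale.

LEMMA 5.2. *Fix $\delta\in(0,\frac14)$ and a sufficiently small $a_0>0$. Under either hypothesis, the following holds with probability at least $1-\delta-o(1)$. For each positive multiple $a\le a_0$ of $1/n$, some range $R_a$ satisfies*
$$(1-\delta)a\le b_{R_a}\le a,\qquad\psi(R_a)\ge(1-\delta)\ln(1/a).$$

PROOF. Let $k_1=1$ and $k_{j+1}=\lfloor k_j/(1-\delta)\rfloor+1$. It suffices to find a suitable range of mass exactly $a$ for each $a=k_j/n\le a_0$. From the sites in the left third of the square, form $\Omega(1/a)$ disjoint runs of $k_j$ horizontally consecutive sites. Each run is a range outside $Q$.

Put $\mu=Ma$ and $y=\ln(1/a)$, and let $x>0$ solve $\mu h(x/\mu)=(1-\delta)y$. By (2.4), $x=\Omega(\sqrt y)$ and $x^2=O(\mu y+y^2)=O(M)$. Rounding $\mu+x$ up to an integer multiplies $\psi$ by at most $(1+1/x)^2$. For small $a_0$, (2.4) shows that the score at this count is at most $(1-2\delta/3)y$.

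By (T1), a run reaches this count with probability at least $a^{1-\delta/2}$. By (T2), all runs fail with probability $\exp(-\Omega(a^{-\delta/2}))$. The $k_j$ grow geometrically, so the sum of these probabilities tends to zero with $a_0$. □

By (2.4), these competitors satisfy
$$X(R_a)\ge(1-\delta)\sqrt{2Ma\ln(1/a)}.\tag{5.2}$$
Call a range $R$ of mass $a\le a_0$ *dominated* if $X(R)<X(R_a)$. A dominated range maximizes no $f_\lambda$ with $\lambda\ge0$. Since $\mu^2h(x/\mu)$ increases with $\mu$,
$$\psi(R)<(1-\delta)^2\ln(1/b_R)\quad\text{implies that $R$ is dominated.}\tag{5.3}$$

We need one more estimate. Under either hypothesis, for a rectangle $I$ and $1\le y\le\sqrt{\mu(I)}$,
$$\Pr\Big[\max_{R\subseteq I}|Z(R)|>y\sqrt{\mu(I)}\Big]\le C_1e^{-y^2/C_1}\tag{5.4}$$
for a constant $C_1$. Indeed, Bernstein's inequality bounds $|Z(I)|$ by $\frac y2\sqrt{\mu(I)}$ with a failure probability of this form. Then $I$ holds at most $3\mu(I)$ cases. Condition on their number and apply the planar part of (T3).

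LEMMA 5.3. *Under either hypothesis, w.h.p. there is no $\lambda\notin W_\gamma$ for which a maximizer of $f_\lambda$ cuts $Q$.*

PROOF. Put $\phi=(1-2\delta)\sqrt{\gamma/\rho}$. Take any $\delta$ small enough that $(1-\delta)^2>1-\gamma/5$ and $\phi^2>(1-\eta)\gamma/\rho$, and then take $a_0$ small. We bound the failure probability by $O(\delta)+o(1)$, which suffices.

A maximizer $R$ with at least two sites has $f_\lambda(R)\ge0$. To see this, split it into two ranges and note that $f_\lambda(R)=f_\lambda(R_1)+f_\lambda(R_2)\le2f_\lambda(R)$. Now let $R$ be any range that cuts $Q$.

*Case 1: $\lambda\ge0$, $b_R\le w$, and $R$ is far.* Its container meets $Q$ and has area $O(w)$. All such containers with given sides $l_1,l_2$ lie in one rectangle of area $(w+2l_1)(w+2l_2)=O(w)$, and they overlap boundedly. Summing over shapes gives total mass $\Sigma=O(L^2w)$. By Lemma 3.2(b),
$$\psi(R)\le\ln(1/b_R)-\gamma L/4+O(K)\le(1-\gamma/5)\ln(1/b_R).$$
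By (5.3), $R$ is dominated.

*Case 2: $\lambda\ge0$, $b_R\le w$, and $R$ is near.* Write $\lambda=x\theta_\gamma$ and $y=b_R/b_S$. We measure in the unit
$$T=\theta_\gamma\mu(S)=(1+o(1))\sqrt{2\rho L\mu(S)}.$$
By (3.2), $\ln(1/b_R)=(\gamma+o(1))L$. Equation (2.5), Lemma 3.2(d) and (5.2) give
$$X(R)/T\le\min(y,1)+o(\sqrt y),\qquad X(R_{b_R})/T\ge\phi\sqrt y.$$
So $R$ is dominated unless $\phi^2/2\le y\le2/\phi^2$. For those $y$,
$$f_\lambda(R)/T\le\min(y,1)-xy+o(1)\le\max(1-x,0)+o(1).$$

- If $x>2$, then $f_\lambda(R)<0$, so $R$ is not a maximizer.
- If $\phi^2/8\le x\le2$, take $a$ to be $\phi^2b_S/(4x^2)$ rounded to a multiple of $1/n$. By (5.2), $f_\lambda(R_a)/T\ge\phi^2/(4x)-o(1)$. Since $\lambda\notin W_\gamma$, we have $\max(1-x,0)\le(1-\eta)\gamma/(4\rho x)$. So $R_a$ beats $R$ by $\Omega(T)$.
- If $x<\phi^2/8$, the competitor chosen for $x=\phi^2/8$ has value at least $(2-o(1))T$, and again beats $R$.

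*Case 3: $\lambda\ge0$ and $w<b_R\le a_0$.* By (2.1), the bounding box of $R$ has area $\Theta(b_R)$, so both its sides are $\Omega(w)$. Since it meets $Q$, it lies in a centered $2^{-i}\times2^{-j}$ rectangle with $i+j=\log_2(1/b_R)+O(1)$. There are $k+1$ such rectangles with $i+j=k$. Apply (5.4) to each with $y=k^{1/4}$. For small $a_0$ the failure probabilities sum to less than $\delta$. Together with (5.1), this gives
$$X(R)=O\big(\sqrt{\mu(R)}\,\ln^{1/4}(1/b_R)\big).\tag{5.5}$$
Hence $\psi(R)=O(\sqrt{\ln(1/b_R)})$, and $R$ is dominated when $a_0$ is small.

*Case 4: $\lambda<0$ and $b_R\le a_0/2$.* Lemma 3.2(a) for $b_R\le w$, and (5.5) otherwise, give $X(R)=O(\sqrt{Ma_0}\ln^{1/4}(1/a_0))$. Let $a=\lfloor a_0n\rfloor/n$. By (5.2), $R_a$ has both larger $X$ and larger mass than $R$, so it beats $R$.

*Case 5: $b_R>a_0/2$.* Constants may now depend on $\delta$ and $a_0$. Some side of the bounding box of $R$ lies on a line through $Q$. We treat the right side; the other three are symmetric. By (2.1), $1-b_R=\Omega(1)$.

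By (5.1) and (5.4), with probability $1-\delta$ every range has $|X|=O(\sqrt M)$. If $R$ is a maximizer, then $f_\lambda(R)\ge0$ and $f_\lambda(R)\ge f_\lambda(P)=-\lambda M$. These inequalities force $|\lambda|=O(M^{-1/2})$. We show that moving the right side outward improves $R$.

For a constant $J$, put $e_j=L^{-3(J+1-j)}$ for $0\le j\le J$. For $j\ge1$, let $V_j$ be the vertical strip over $(\frac12+e_{j-1},\frac12+e_j]$. It misses $Q$, and $\mu_j=\mu(V_j)=\Theta(Me_j)$. Let $A_j$ be the part of $V_j$ within the vertical extent of $R$. By (2.1), $A_j$ has at least a constant fraction $\nu$ of the mass of $V_j$, where $\nu>0$ does not depend on $R$ or $J$.

Call $V_j$ *rich* if both of the following hold:

- its count $N$ lies in $[\mu_j+4\sqrt{\mu_j}/\nu,\ 2\mu_j]$;
- the empirical distribution function of the heights of its cases has uniform error at most $1/\sqrt N$.

This definition does not involve $R$. In a rich strip, $X(A_j)\ge4\sqrt{\mu_j}-2\sqrt{2\mu_j}>\sqrt{\mu_j}$.

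Under the null hypothesis, the $J$ standardized counts converge to independent standard normals. Given the counts, the second condition holds independently for each strip with probability at least $1/2$, by (T3). So the probability that no strip is rich is at most $\big(1-\frac12(1-\Phi(4/\nu))\big)^J+o(1)$. This is below $\delta$ for large $J$.

Extend $R$ through a rich strip $V_j$. Besides $A_j$, this adds only sites in the strip over $[\frac12-w,\frac12+e_{j-1}]$, whose $\mu$-mass is $O(L^{-3}\mu_j)$. By (5.1), and (5.4) with $y=L$, w.h.p. these sites change $X$ by $o(\sqrt{\mu_j})$, for every $R$. The term $\lambda\mu$ changes by $O(\mu_j/\sqrt M)=o(\sqrt{\mu_j})$. So $f_\lambda$ increases, and $R$ was not a maximizer. □

### 5.1 Power Curves

We allow the strength to depend on the size of the cluster.

THEOREM 5.1. *Fix $\alpha\in(0,1)$, $\beta\ge0$, an interval $[\gamma_0,\gamma_1]\subset(0,1)$ of positive length, and a continuous function $\rho(\gamma)>\gamma$ on it. Let*
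$$\bar\kappa=\frac14\int_{\gamma_0}^{\gamma_1}\frac{d\gamma}{\operatorname{artanh}\sqrt{1-\gamma/\rho(\gamma)}}.$$
*On regular instances with equal baselines, every level-$\alpha$ test making at most $\beta L$ queries has power at most $\alpha+(1-\alpha)\beta/\bar\kappa+o(1)$ against some cluster $S_\gamma$ of strength $\rho(\gamma)L$.*

PROOF. We may assume $\beta<\bar\kappa$. Put
$$\chi(\gamma)=\operatorname{artanh}\sqrt{1-(1-\eta)\gamma/\rho(\gamma)},\qquad\kappa_\eta=\int_{\gamma_0}^{\gamma_1}\frac{d\gamma}{4\chi(\gamma)},$$
with $\eta$ small enough that $\beta<\kappa_\eta$. Draw $\gamma$ with density $1/(4\kappa_\eta\chi(\gamma))$.

Fix $\lambda>0$; no window contains any other $\lambda$. The condition $\lambda\in W_\gamma$ says that $\gamma L/2$, shifted by a quantity independent of $\gamma$, lies in an interval of length $2\chi(\gamma)$. The endpoints of this interval are continuous functions of $\gamma$ that do not depend on $n$ or $\lambda$. So the admissible values of $\gamma$ lie within $O(1/L)$ of each other. By uniform continuity they have measure at most $(4\chi(\gamma)+o(1))/L$. Therefore, uniformly in $\lambda$,
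$$\Pr_\gamma[\lambda\in W_\gamma]\le\frac{1+o(1)}{\kappa_\eta L}.$$

Run the test on null data, independently of $\gamma$. With probability at least $(1-\alpha)(1-\beta/\kappa_\eta)-o(1)$, it accepts and none of its queries lies in $W_\gamma$.

For each fixed $\gamma$, couple the two data sets by Lemma 5.1 and use the same random bits. By Lemma 5.3, w.h.p. every query outside $W_\gamma$ has the same maximizers, with the same counts, in both data sets. By induction on the queries, a null run that avoids $W_\gamma$ is then also the run on the cluster data.

By dominated convergence, the acceptance probability under the cluster, averaged over $\gamma$, is at least $(1-\alpha)(1-\beta/\kappa_\eta)-o(1)$. Let $\eta\to0$. □

THEOREM 5.2. *Fix $\rho>1$, $\beta\ge0$ and $\alpha\in(0,1)$. On regular instances with equal baselines, consider level-$\alpha$ tests making at most $\beta L$ queries. Their best worst-case power against clusters of strength at least $\rho L$ tends to*
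$$\alpha+(1-\alpha)\min\{1,\beta/\kappa(\rho)\}.$$
*Nonadaptive tests achieve this limit.*

PROOF. For the upper bound, apply Theorem 5.1 with constant $\rho$, and let $\gamma_0\to0$ and $\gamma_1\to1$.

For the lower bound, take $1\le\rho'<\rho$. Query a uniformly random subset of $\lfloor\beta L\rfloor$ functions from the list of **Sparse-Extents** with parameter $\rho'$, or the whole list if it is shorter. Reject if some answer has score at least $\rho'L+\Delta$. By Lemma 3.4 this has null probability $o(1)$, so we may also reject with probability $\alpha-o(1)$ in all other cases.

By Lemma 3.3 and Theorem 4.1, under the cluster w.h.p. some function on the full list causes rejection. It is selected with probability at least $\min\{1,\beta/\kappa(\rho')\}-o(1)$. Let $\rho'\to\rho$. □

This settles Problem 2.1. If $\beta<\kappa(1)$, then $\beta<\kappa(\rho)$ for some $\rho>1$. At strength $\rho L$ the exact scan has power tending to one, by Lemmas 3.3 and 3.4, while every test with $\beta L$ queries has worst-case power bounded away from one. The constant $7\zeta(3)/(2\pi^2)$ given by Theorem 4.1 therefore cannot be lowered.

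Finally, the placement of the directions matters as much as their number. The $t$ functions in equation (4.2) of [1] have slopes
$$1+\lambda_i=\tan\Big(\frac\pi2\sin\frac{(i-1)\pi}{2t-1}\Big),$$
apart from a modified first slope when $t\le2$.

COROLLARY 5.1. *Fix $\epsilon\in(0,1)$ and $\rho>1$, and let $t\le M^{1/2}n^{-\epsilon}$. On regular instances with equal baselines, any level-$\alpha$ test based on these $t$ queries has power at most $\alpha+o(1)$ against some cluster of strength $\rho L$.*

PROOF. The values $\lambda_i$ in $[-\frac12,\frac12]$ are $\Omega(1/t)$ apart. The windows $W_{\epsilon/2}$ and $W_\epsilon$ are disjoint, and both lie in $[0,\theta_\epsilon]$, where $\theta_\epsilon=o(1/t)$. So one of them contains no query. By Lemmas 5.1 and 5.3, the answers under the corresponding cluster can be coupled to equal the null answers w.h.p. □
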